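# A short proof of the Cheng–Houda–Lisser convexity theorem for elliptically distributed joint probabilistic constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider linear joint probabilistic constraints whose rows are elliptically distributed, with positive definite scale matrices, and coupled by an Archimedean copula that does not depend on the decision. Cheng, Houda and Lisser gave a deterministic reformulation of such constraints. They also showed that the feasible set is convex above an explicit probability level, provided that the standardized row densities satisfy a power-type decrease condition. We give a short proof of their theorem, with the same assumptions and the same level. The original argument estimates the Hessian of a negative power of the standardized slack of each row. We instead subtract a constant from this slack and take the reciprocal. The convexity that is needed then follows from the formula for a difference of two squares.

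**Keywords** Chance constrained programming · Eventual convexity · Elliptical distributions · Archimedean copulas

**Mathematics Subject Classification** 90C15 · 90C25

## 1 Introduction

Consider the *linear program with a joint probabilistic constraint*

$$\min c^\top x\quad\text{subject to}\quad \mathbb P\{Tx\le h\}\ge p,\ \ x\in X. \tag{1}$$

Here $X\subseteq\mathbb R^n$ is closed and convex, $c\in\mathbb R^n$, $h\in\mathbb R^K$ and $p\in(0;1]$ are given, and $T$ is a random matrix with rows $T_1^\top,\dots,T_K^\top$. We write

$$X(p):=\{x\in X\mid \mathbb P\{Tx\le h\}\ge p\}$$

for the feasible set. If $T_k$ is elliptically distributed with location $\mu_k$ and scale matrix $\Sigma_k\succ0$, the probability of the $k$-th inequality at $x\neq0$ depends only on the *standardization function*

$$g_k(x):=\frac{h_k-\mu_k^\top x}{\sigma_k(x)},\qquad\text{where}\quad \sigma_k(x):=\sqrt{x^\top\Sigma_kx}. \tag{2}$$

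The main theorem of Cheng, Houda and Lisser [5, Theorem 3] concerns such rows coupled by a fixed Archimedean copula. It rewrites (1) as a deterministic problem. Under a decrease condition on the densities, it also asserts convexity for all $p$ above an explicit level $p^*$. Our aim is a short proof of the whole theorem, which is restated as Theorem 3 below.

### 1.1 Survey of literature

The deterministic form of a single normally distributed constraint goes back to van de Panne and Popp [15] and Kataoka [10]. Henrion [7] described the one-row case for elliptical distributions. For joint constraints, the classical source of convexity is Prékopa's theory of logarithmically concave measures [16], which does not cover random matrices in general.

Henrion and Strugarek [8] introduced $r$-decreasing densities and proved convexity at high probability levels for independent normal rows. Their method writes the probability of each row as a concave nonincreasing function of a power $g_k^{-r}$, and shows that this power is convex on a suitable region. For random right-hand sides, the method was extended to copulas by Henrion and Strugarek [9], van Ackooij [1], and van Ackooij and de Oliveira [3]. Van Ackooij and Malick [2] treated nonseparable constraints driven by a single elliptical vector.

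Cheng, Houda and Lisser [5] carried the method over to elliptical rows with Archimedean dependence. Their proof estimates the Hessian of $g_k^{-r}$, computes a second Hessian for $\mu_k=0$, and adapts a theorem on random right-hand sides. It ends with a case analysis at the origin, which uses a star-shapedness result from [8].

Later work has refined the thresholds and widened the model. Minoux and Zorgati [12] studied concavity of the probability function in the normal case. Nguyen, Lisser and Liu [14] allowed a Gumbel–Hougaard copula that depends on $x$, using the same convexity region for $g_k^{-r}$ as [5]. Zhang and Lisser [17] found the best threshold for this region when $h_k\ge0$, from a local convexity criterion and a geometric case analysis. Laguel et al. [11] developed the method of [8] for general monotone transformations in place of powers.

We keep the composition principle of [8, 11], but apply it with the transformation $t\mapsto1/(t-\delta_k)$, where $\delta_k$ bounds $|\mu_k^\top x|/\sigma_k(x)$. Our contribution is this choice together with identity (9), which writes the transformed function as a sum of convex terms. We have not seen this argument elsewhere. It requires no Hessian, and the transformed function is defined and convex across the origin. The exponent $r$ enters only in a final one-variable inequality. Beyond elementary probability and convex analysis, the only result we quote is the convexity of Archimedean generators.

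Section 2 fixes the model and derives its deterministic form. Section 3 contains the convexity argument. The theorem of [5] and two special cases are deduced in Section 4, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Dependence

**Definition 1** A *copula* is a distribution function on $[0;1]^K$ with uniform marginals. It is *Archimedean* with *generator* $\psi$ if

$$C(u)=\psi^{(-1)}\big(\psi(u_1)+\dots+\psi(u_K)\big),$$

where $\psi:[0;1]\to[0;+\infty]$ is continuous and strictly decreasing, $\psi(1)=0$, and $\psi^{(-1)}$ is the inverse of $\psi$, extended by zero beyond $\psi(0)$.

**Proposition 1** ([13, Theorem 4.1.4]) *Let $\psi:[0;1]\to[0;+\infty]$ be continuous and strictly decreasing with $\psi(1)=0$. Then $\psi^{(-1)}(\psi(u_1)+\psi(u_2))$ is a copula if and only if $\psi$ is convex.*

Setting $u_3=\dots=u_K=1$ shows that every generator is convex when $K\ge2$. When $K=1$, neither (1) nor problem (6) below depends on $\psi$, so we may take $\psi=-\ln$. The inverse of a convex strictly decreasing function is convex. Hence

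$$\pi(s):=\psi^{(-1)}\big(s\psi(p)\big)\quad\text{is convex on }[0;1]\text{ and takes values in }[p;1]. \tag{3}$$

### 2.2 Elliptically distributed rows

**Definition 2** The vector $T_k$ is *elliptically distributed* with parameters $(\mu_k,\Sigma_k,\varphi_k)$ if its characteristic function is $z\mapsto e^{iz^\top\mu_k}\varphi_k(z^\top\Sigma_kz)$.

Let $\Sigma_k\succ0$ and $x\ne0$. Substituting $z=sx/\sigma_k(x)$ shows that

$$\xi_k(x):=\frac{(T_k-\mu_k)^\top x}{\sigma_k(x)}$$

has the characteristic function $s\mapsto\varphi_k(s^2)$. Its distribution function $\Psi_k$ therefore does not depend on $x$. The model of [5] is the following.

**Assumption 1** *Each $T_k$ is elliptically distributed with $\Sigma_k\succ0$. There is one Archimedean copula $C$, with generator $\psi$, such that for every $x\in X\setminus\{0\}$ the vector $(\xi_1(x),\dots,\xi_K(x))$ has the distribution function $z\mapsto C(\Psi_1(z_1),\dots,\Psi_K(z_K))$.*

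We denote the *row probabilities* by $F_k(x):=\mathbb P\{T_k^\top x\le h_k\}$. Thus $F_k(x)=\Psi_k(g_k(x))$ for $x\neq0$, while $F_k(0)$ is $1$ if $h_k\ge0$ and $0$ otherwise. Assumption 1 gives

$$\mathbb P\{Tx\le h\}=C\big(F_1(x),\dots,F_K(x)\big),\qquad x\in X. \tag{4}$$

This includes $x=0$, where both sides are $1$ if $h\ge0$ and $0$ otherwise.

For $\alpha\in(0;1]$, let $\Psi_k^{(-1)}(\alpha):=\inf\{t\in\mathbb R\mid\Psi_k(t)\ge\alpha\}$. We use the conventions $\inf\emptyset=+\infty$ and $(+\infty)\cdot0=0$. By right continuity, $\Psi_k(t)\ge\alpha$ if and only if $t\ge\Psi_k^{(-1)}(\alpha)$. Consequently

$$F_k(x)\ge\alpha\iff \mu_k^\top x+\Psi_k^{(-1)}(\alpha)\,\sigma_k(x)\le h_k. \tag{5}$$

At $x=0$, both sides say that $h_k\ge0$.

Let $\Delta:=\{y\in\mathbb R^K\mid y\ge0,\ \sum_ky_k=1\}$. The deterministic problem of [5] is

$$\begin{aligned}\min c^\top x\quad&\text{subject to}\\ &\mu_k^\top x+\Psi_k^{(-1)}\Big(\psi^{(-1)}\big(y_k\psi(p)\big)\Big)\sqrt{x^\top\Sigma_kx}\le h_k,\quad k=1,\dots,K,\\ &x\in X,\ \ y\in\Delta.\end{aligned} \tag{6}$$

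We write $Z(p)$ for its set of feasible pairs $(x,y)$. The following equivalence is proved as in [5]; see [6] for independent normal rows. We include the argument for completeness.

**Theorem 1** *Under Assumption 1, for every $p\in(0;1]$,*

$$Z(p)=\{(x,y)\in X\times\Delta\mid F_k(x)\ge\pi(y_k),\ k=1,\dots,K\}, \tag{7}$$

*and $X(p)$ is the projection of $Z(p)$ onto the $x$-space.*

*Proof.* Formula (7) is (5) with $\alpha=\pi(y_k)$.

Fix $x\in X$ and put $a_k:=\psi(F_k(x))\ge0$. Since $p>0$, (4) shows that $x\in X(p)$ if and only if $\sum_ka_k\le\psi(p)$. This holds if and only if some $y\in\Delta$ satisfies $a_k\le y_k\psi(p)$ for all $k$. Indeed, one direction follows by summation. For the other, take $y_k=a_k/\sum_ja_j$, or any $y\in\Delta$ if the sum vanishes. Finally, $a_k\le y_k\psi(p)$ is equivalent to $F_k(x)\ge\pi(y_k)$. □

## 3 Convexity

By (3) and (7), it suffices to show that each $F_k$ is concave on a convex set containing $\{F_k\ge p\}$. In Sections 3.1 and 3.2 we fix one row and omit the index $k$, so that $h$ is a scalar. We also fix a number $\delta\ge0$ such that

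$$|\mu^\top x|\le\delta\,\sigma(x)\qquad\text{for all }x\in\mathbb R^n. \tag{8}$$

By the Cauchy–Schwarz inequality, one may take $\delta=\|\mu\|/\sqrt{\lambda_{\min}}$, where $\lambda_{\min}$ is the smallest eigenvalue of $\Sigma$. The smallest admissible value is $\delta=\sqrt{\mu^\top\Sigma^{-1}\mu}$.

### 3.1 The shifted standardization function

The function $w$ in the next lemma equals $1/(g-\delta)$ away from the origin.

**Lemma 1** *Let $h>0$, assume (8), and put $d(x):=h-\mu^\top x-\delta\sigma(x)$. Then*

$$w(x):=\frac{\sigma(x)}{d(x)}$$

*is convex on the convex set $\{x\mid d(x)>0\}$.*

*Proof.* Since $\sigma$ is a norm, $d$ is concave, and so $\{d>0\}$ is convex. If $\delta=0$, then $\mu=0$ and $w=\sigma/h$ is convex.

Let $\delta>0$. By (8), the quadratic form $\delta^2\sigma(x)^2-(\mu^\top x)^2$ is nonnegative, so it equals $\|Bx\|^2$ for some matrix $B$. We have

$$\big(h-\delta\sigma(x)+\mu^\top x\big)\,d(x)=\big(h-\delta\sigma(x)\big)^2-(\mu^\top x)^2=h^2+\|Bx\|^2-2h\delta\sigma(x).$$

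Dividing by $d(x)$ and rearranging gives

$$2h\delta\,w(x)=\frac{h^2+\|Bx\|^2}{d(x)}+\big(\delta\sigma(x)-\mu^\top x-h\big). \tag{9}$$

The second term is convex. The first is a squared norm of an affine map divided by a positive concave function, which is a standard convex form (cf. [4, Chapter 3]). Explicitly, with $v(x):=(h,Bx)$,

$$\frac{\|v(x)\|^2}{d(x)}=\max_{a}\big\{2a^\top v(x)-\|a\|^2d(x)\big\}$$

is a maximum of convex functions of $x$. As $2h\delta>0$, the function $w$ is convex. □

### 3.2 Concavity of the row probabilities

We now compose $w$ with a function of one variable, following the principle of [8, Lemma 3.1] and [11, Proposition 8].

**Lemma 2** *Assume (8) and let $\tau>\delta$. Suppose that $\Psi$ has a density $f$, continuous on $(\tau;+\infty)$, such that*

$$t\mapsto(t-\delta)^2f(t)\quad\text{is nonincreasing on }(\tau;+\infty). \tag{10}$$

*Then $F$ is concave on the convex set*

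$$D:=\{x\in\mathbb R^n\mid\mu^\top x+\tau\sigma(x)\le h\},$$

*and $F\le\Psi(\tau)$ outside $D$.*

*Proof.* If $x\notin D$, then either $x\ne0$ and $g(x)<\tau$, or $x=0$ and $h<0$. In both cases $F(x)\le\Psi(\tau)$.

By (8), every $x\in D$ satisfies $(\tau-\delta)\sigma(x)\le h$. If $h\le0$, then $D\subseteq\{0\}$ and concavity is trivial.

Let $h>0$. We have $d(0)=h$, and $d\ge(\tau-\delta)\sigma$ on $D$. Hence $d>0$ on $D$, and $w$ maps $D$ into $I:=[0;1/(\tau-\delta)]$. Define

$$G(u):=\Psi(\delta+1/u)\quad\text{for }u>0,\qquad G(0):=1.$$

Then $F=G\circ w$ on all of $D$, including the origin. The function $G$ is continuous and nonincreasing on $I$. In the interior of $I$,

$$G'(u)=-(t-\delta)^2f(t),\qquad\text{where }t=\delta+1/u>\tau. \tag{11}$$

As $u$ increases, $t$ decreases, so $G'$ is nonincreasing by (10). Thus $G$ is concave and nonincreasing, and $w$ is convex by Lemma 1. Therefore $G\circ w$ is concave. □

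### 3.3 Convexity of the feasible sets

**Theorem 2** *Let Assumption 1 hold, and let each row $k$ satisfy the hypotheses of Lemma 2 with constants $0\le\delta_k<\tau_k$. Then $Z(p)$ and $X(p)$ are convex whenever $\max_k\Psi_k(\tau_k)<p\le1$.*

*Proof.* Let $D_k$ be the set of Lemma 2 for row $k$. If $(x,y)\in Z(p)$, then $F_k(x)\ge\pi(y_k)\ge p>\Psi_k(\tau_k)$, so $x\in D_k$ for every $k$. By (7), $Z(p)$ is therefore the subset of the convex set $(X\cap D_1\cap\dots\cap D_K)\times\Delta$ defined by

$$\pi(y_k)-F_k(x)\le0,\qquad k=1,\dots,K.$$

The left-hand sides are convex on that set, by (3) and Lemma 2. Hence $Z(p)$ is convex, and so is its projection $X(p)$. □

## 4 Problems with $r$-decreasing densities – main result

### 4.1 Convex reformulation

**Definition 3** ([8]) A density $f$ is *$r$-decreasing* with threshold $t^*(r)>0$ if it is continuous on $(0;+\infty)$ and $t^rf(t)$ is strictly decreasing on $(t^*(r);+\infty)$.

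**Theorem 3** (Cheng, Houda and Lisser [5, Theorem 3]) *Let Assumption 1 hold and $p\in(0;1]$. Then problem (1) is equivalent to problem (6). Suppose in addition that*

1. *each $\Psi_k$ has a density $f_k$ which is $(r_k+1)$-decreasing for some $r_k>1$ if $\mu_k\ne0$, and $2$-decreasing if $\mu_k=0$, with thresholds $t_k^*(r_k+1)$ and $t_k^*(2)$ respectively;*

2. *$p>p^*:=\max_k\Psi_k(\tau_k)$, where*

$$\tau_k:=\begin{cases}\max\Big\{t_k^*(r_k+1),\ \dfrac{r_k+1}{r_k-1}\big(\lambda^{(k)}_{\min}\big)^{-1/2}\|\mu_k\|\Big\}&\text{if }\mu_k\ne0,\\[2mm] t_k^*(2)&\text{if }\mu_k=0,\end{cases}$$

*and $\lambda^{(k)}_{\min}$ is the smallest eigenvalue of $\Sigma_k$.*

*Then the problem is convex: both feasible sets $X(p)$ and $Z(p)$ are convex.*

*Proof.* The equivalence is Theorem 1. For convexity, put $\delta_k:=(\lambda^{(k)}_{\min})^{-1/2}\|\mu_k\|$. Then (8) holds and $\tau_k>\delta_k$, so by Theorem 2 it remains to check (10). We omit the index $k$.

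If $\mu=0$, then $\delta=0$, and (10) holds because $f$ is $2$-decreasing. If $\mu\ne0$, write

$$(t-\delta)^2f(t)=\frac{(t-\delta)^2}{t^{r+1}}\cdot t^{r+1}f(t),\qquad t>\tau.$$

Both factors are nonnegative. The second is decreasing because $\tau\ge t^*(r+1)$. The first has the logarithmic derivative

$$\frac2{t-\delta}-\frac{r+1}t=\frac{(r+1)\delta-(r-1)t}{t(t-\delta)},$$

which is negative because $t>\tau\ge\frac{r+1}{r-1}\delta$. This proves (10). □

The proof of the main result is now complete. The next two remarks relate it to the earlier approach.

*Remark 1* Lemma 1 yields the convexity lemma [5, Lemma 2] for all $r>1$ at once. Indeed, $g^{-r}=\big(w/(1+\delta w)\big)^r$. The derivative of $u\mapsto(u/(1+\delta u))^r$ is $ru^{r-1}(1+\delta u)^{-r-1}$, which is nonnegative and nondecreasing as long as $u\ge0$ and $2\delta u\le r-1$. For $u=w(x)$ with $x\neq0$, the last inequality reads $g(x)\ge\frac{r+1}{r-1}\delta$. Hence $g^{-r}$, extended by zero at the origin, is convex on

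$$\Big\{x\ \Big|\ h-\mu^\top x>\tfrac{r+1}{r-1}\,\delta\,\sigma(x)\Big\},$$

a set which is empty if $h\le0$. The Hessian estimate in [5] applies the Cauchy–Schwarz inequality to a term with coefficient $-(3-r)/(r+1)$, so as written it covers only $r\le3$. The argument above shows that the lemma also holds for $r>3$.

*Remark 2* Condition (10) is also necessary in Lemma 2 when $h>0$ and $\delta=\sqrt{\mu^\top\Sigma^{-1}\mu}$. To see this, choose $e$ with $\sigma(e)=1$ and $\mu^\top e=-\delta$. For $u\in I$ we have $hue\in D$ and $w(hue)=u$, so $F(hue)=G(u)$. Concavity of $F$ on $D$ thus forces concavity of $G$, which gives (10) by (11). This concerns the concavity of a single row probability; we do not claim that the resulting level is the lowest at which $X(p)$ is convex.

### 4.2 Special cases: normal and $t$ distributions

For a given density, (10) can be checked directly, with no optimization over the exponents $r_k$.

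**Corollary 1** *Let Assumption 1 hold, and let $\delta_k\ge0$ satisfy (8) for row $k$. Suppose that each $\Psi_k$ is either the standard normal distribution function or Student's distribution function with $\nu_k>1$ degrees of freedom. Put, respectively,*

$$\tau_k:=\frac{\delta_k+\sqrt{\delta_k^2+8}}2\qquad\text{or}\qquad\tau_k:=\frac{(\nu_k+1)\delta_k+\sqrt{(\nu_k+1)^2\delta_k^2+8\nu_k(\nu_k-1)}}{2(\nu_k-1)}.$$

*Then $X(p)$ and $Z(p)$ are convex for $\max_k\Psi_k(\tau_k)<p\le1$.*

*Proof.* For $t>\delta$, the derivative of $(t-\delta)^2f(t)$ is nonpositive exactly when $2/(t-\delta)\le-f'(t)/f(t)$. The right-hand side is $t$ for the normal density and $(\nu+1)t/(\nu+t^2)$ for Student's density. The condition becomes

$$t^2-\delta t-2\ge0\qquad\text{or}\qquad(\nu-1)t^2-(\nu+1)\delta t-2\nu\ge0,$$

respectively. In each case $\tau$ is the larger root and $\tau>\delta$, so Theorem 2 applies. □

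With $\delta_k=(\lambda^{(k)}_{\min})^{-1/2}\|\mu_k\|$, the normal case is [5, Corollary 3]. The choice $\delta_k=\sqrt{\mu_k^\top\Sigma_k^{-1}\mu_k}$ can lower the level. Improvements of this kind were already obtained by other means in [17, Theorem 6 and Corollary 1]; see also [12].

## 5 Conclusion

We have proved the reformulation and convexity theorem of Cheng, Houda and Lisser under its original assumptions and with its original probability level. The multivariate part of the argument reduces to identity (9). The row distributions enter the convexity argument through the monotonicity of $(t-\delta)^2f(t)$. The constant $\frac{r+1}{r-1}\delta$ in the theorem is the point beyond which $(t-\delta)^2/t^{r+1}$ decreases.
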